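# The Number of Convex Cones Needed to Characterize the Traffic of LTI Event-triggered Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolarijani and Mazo model the traffic of an LTI event-triggered loop by a timed automaton. Its modes are convex cones of states, each labelled with an interval of inter-sample times obtained from LMIs. We ask how many modes are needed for intervals of length $\epsilon$ when the cones are chosen optimally, in state dimension $n\ge3$. Suppose that the threshold is always reached transversally and the inter-sample time is not constant. Then, as $\epsilon\to0$, the answer is $(T/\epsilon)^{n/2}$ up to a factor $O(n^6)$, where $T$ is an explicit time associated with the loop. For the same loops, as $\epsilon\to0$ and then $n\to\infty$, requiring LMI certificates worsens the precision attainable with a given number of modes by a factor between $1.52$ and $4.27$. For almost every non-transversal loop with finite inter-sample times and threshold below one, no finite number of convex cones suffices once $\epsilon$ is small.

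## I. Introduction

Event-triggered control (ETC) saves bandwidth by transmitting only when the sampling error becomes large relative to the state [1]. The resulting traffic is aperiodic, so a scheduler needs a model of it. Kolarijani and Mazo [2], building on [3], obtain one by cutting the state space into convex polyhedral cones and bounding the inter-sample time on each cone with the S-procedure. The cones become the modes of a timed automaton, and the bounds become its guards. The method was extended to periodic ETC in [4].

This construction has two sources of conservatism. The cones come from an angular grid, and the S-procedure used for $n\ge3$ is lossy. Neither loss is quantified in [2], nor is it determined whether refinement can reach every precision.

Gleizer and Mazo [5] pointed out that the angular grid grows exponentially with $n$. They replaced it by non-convex regions defined through the inter-sample times, whose number does not depend on $n$. Finding the transitions then becomes a non-convex problem, which is relaxed in [5] and solved exactly for symmetric consensus dynamics in [6]. These works leave open how much of the cost in [2] is due to the grid and how much to convexity itself.

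The closest results are in approximation theory. Davydov [7] showed that piecewise constants on $q$ convex cells approximate a smooth function of $d$ variables with error $O(q^{-2/(d+1)})$. He also showed that this order is optimal if the Hessian is definite somewhere. See [8] for extensions and for earlier work on $d=2$. With $d=n-1$, this gives the exponent $n/2$ below, which we do not claim as new. However, it does not identify the constant, whose dependence on $n$ can be exponential, and it does not address certificates. Curvature integrals and covering densities give such constants in the approximation of convex bodies by polytopes [9]. The level sets here are generally saddle-shaped and contain linear subspaces, so cells need not have small diameter.

We prove three results for $n\ge3$. The first two concern *regular* loops, which always reach the threshold transversally, with non-constant inter-sample time.

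1. The best precision with $q$ cones is $(1+O(\log n/n))\,Tq^{-2/n}$ as $q\to\infty$, for an explicit time $T$. The lower bound comes from the Blaschke–Santaló inequality and has a version valid at every precision.
2. With the certificates of [2], the leading constant lies between $\sqrt{2\pi/\mathrm e}$ and $\pi\mathrm e/2+O(\log n/n)$. Thus the loss of the S-procedure is bounded independently of the dimension, but in high dimension no choice of cones removes it.
3. Almost every non-regular loop with finite inter-sample times and threshold below one has a positive precision floor.

Discontinuities of the inter-sample time are known [10], [11]. In the plane, an isolated one can be put on the boundary between two cones. The third result shows that for $n\ge3$ this is almost never possible.

Section II sets up the problem and Section III constructs the partitions. Section IV contains the main results, Section V gives two examples, and Section VI concludes. The longer proofs are in the Appendix.

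## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $\mu$ for its uniform probability measure, and $\omega_n$ for the volume of the unit ball. For a cone $\mathcal R$, we abbreviate $\mu(\mathcal R\cap\mathbb S)$ to $\mu(\mathcal R)$. The symbol $\preceq$ denotes the semidefinite order, whereas $\ge$ is entrywise. The following known facts are used.

**(F1)** *Brunn–Minkowski and Blaschke–Santaló* [12]. Let $\mathcal K\subset\mathbb R^n$ be a convex body, $\mathcal D=(\mathcal K-\mathcal K)/2$, and $\mathcal D^\circ=\{y: y^\top x\le1\ \forall x\in\mathcal D\}$. Then $\operatorname{vol}\mathcal K\le\operatorname{vol}\mathcal D$ and $\operatorname{vol}\mathcal D\,\operatorname{vol}\mathcal D^\circ\le\omega_n^2$.

**(F2)** *Geometric Brascamp–Lieb inequality* [13]. If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum c_iu_iu_i^\top=I$, then for integrable $f_i\ge0$,
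$$\int_{\mathbb R^n}\prod_i f_i(u_i^\top y)^{c_i}\,dy\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.$$

**(F3)** *Lattice coverings* [14]. The space $\mathbb R^k$ has a lattice covering by equal balls of density $O(k^2)$.

**(F4)** *Finsler's lemma* [15]. Let $P,Q$ be symmetric. If $x^\top Px>0$ whenever $x\ne0$ and $x^\top Qx=0$, then $P+\kappa Q\succ0$ for some real $\kappa$.

### B. LTI Event-Triggered Control System

Throughout, $n\ge3$. Consider $\dot\xi=A\xi+BKx$, where $x$ is the latest sample of $\xi\in\mathbb R^n$. A new sample is taken when $|x-\xi|^2\ge\alpha|\xi|^2$, with $\alpha>0$. At time $\sigma$ after a sample, $\xi=\Lambda(\sigma)x$, where
$$\Lambda(\sigma)=I+\int_0^\sigma \mathrm e^{Ar}dr\,(A+BK).$$
As in [2], set
$$\Phi=(I-\Lambda)^\top(I-\Lambda)-\alpha\Lambda^\top\Lambda,\qquad \phi(x,\sigma)=x^\top\Phi(\sigma)x.$$
Note that $\Phi$ is analytic and $\Phi(0)=-\alpha I$. Dots denote derivatives in $\sigma$. The inter-sample time of $x\neq0$ is
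$$\tau(x)=\min\{\sigma>0:\phi(x,\sigma)=0\}.$$
We assume that it is finite. This holds for every asymptotically stable loop, because $|\xi|\ge|x|/(1+\sqrt\alpha)$ until the next sample.

**Definition 1 (Regular Loop).** The loop is *regular* if $g(x):=\dot\phi(x,\tau(x))>0$ for all $x\ne0$.

**Remark 1.** If $A_c=A+BK$ is invertible, the loop is regular for all small $\alpha$. Indeed, uniformly on $\mathbb S$, we have $|x-\xi|=\sigma|A_cx|+O(\sigma^2)$ and $|\xi|=1+O(\sigma)$. Hence $\tau$ has exact order $\sqrt\alpha$, and $g=2\tau|A_cx|^2+O(\alpha)>0$.

Definition 1 concerns only the first zero of $\phi(x,\cdot)$. The next lemma shows that it implies a condition on all relevant zeros, of the kind assumed in [11, Prop. 4 and Rem. 1].

**Lemma 1.** *For a regular loop, $\tau$ is smooth on $\mathbb R^n\setminus\{0\}$, with range $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. There are $\bar\sigma>\tau_{\max}$ and a smooth function $\rho>0$ such that $\Psi:=\rho\Phi$ satisfies $\dot\Psi\succ0$ on $[0,\bar\sigma]$.*

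*Proof.* See Appendix.

For a regular loop, fix $\Psi$ and $\bar\sigma$, and let $\Delta=\tau_{\max}-\tau_{\min}$. Choose $L\ge0$ with $-L\dot\Psi\preceq\ddot\Psi\preceq L\dot\Psi$ on $[\tau_{\min},\tau_{\max}]$. On that interval,
$$\dot\Psi(s)\preceq \mathrm e^{L|s-t|}\,\dot\Psi(t).\tag{1}$$

**Definition 2 (Characteristic Time).** For a regular loop and a cone $\mathcal R$, let
$$w(x)=\frac{|\det\Phi(\tau(x))|^{1/2}}{\big(x^\top\dot\Phi(\tau(x))x\big)^{n/2}},\qquad W(\mathcal R)=\int_{\mathcal R\cap\mathbb S}w\,d\mu,\qquad T=W(\mathbb R^n)^{2/n}.$$

Since $\phi(x,\tau(x))=0$, replacing $\Phi$ by $\Psi$ does not change $w$. Since $w$ is homogeneous of degree $-n$,
$$W(\mathcal R)=\operatorname{vol}\{x\in\mathcal R:w(x)\ge1\}/\omega_n.$$
A substitution $x=Sx'$ replaces $\Psi$ by $S^\top\Psi S$ and $w$ by $|\det S|\,w(Sx')$. It follows that $W$ and $T$ are invariant under such substitutions.

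**Lemma 2.** *For a regular loop, $10^{-3}\mathrm e^{-4L\Delta}\Delta\le T\le \mathrm e^{L\Delta}\Delta$.*

*Proof.* See Appendix.

### C. Problem Statement

**Definition 3 (Conic Partition).** A *conic partition* is a finite family of convex cones with disjoint interiors that covers $\mathbb R^n\setminus\{0\}$. Its *precision* is the largest value of $\sup\tau-\inf\tau$ over one of its cones. We denote by $q(\epsilon)\in\mathbb N\cup\{\infty\}$ the least size of a conic partition of precision at most $\epsilon$.

This is the precision of the approximate simulation relation in [2] when the regional bounds are exact.

**Definition 4 (Certified Cone).** For a regular loop, a cone $\{x:Ex\ge0\}$ is *certified* for $[a,b]\subset[0,\bar\sigma]$ if there are symmetric matrices $\underline U,\bar U\ge0$ with
$$\Phi(a)+E^\top\underline UE\preceq0,\qquad \Phi(b)-E^\top\bar UE\succeq0.\tag{2}$$
Any number of rows is allowed in $E$. We denote by $q_{\rm LMI}(\epsilon)$ the least size of a conic partition whose cones are certified for intervals of length at most $\epsilon$.

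By Lemma 1, (2) implies $a\le\tau\le b$ on the cone. It also implies the corresponding LMIs at all times in $[0,a]$ and $[b,\bar\sigma]$. In [2], these LMIs are imposed at the vertices of a polytopic enclosure of $\Phi$. Feasibility at the vertices implies (2) by convexity. Conversely, strict feasibility of (2) implies feasibility at the vertices of every sufficiently tight enclosure.

**Problem 1.** Determine $q(\epsilon)$ and $q_{\rm LMI}(\epsilon)$.

## III. Construction of the Abstraction

In this section the loop is regular and $\Delta>0$. Following Davydov [7], we take tiles of diameter $O(\sqrt\epsilon)$ and slice them orthogonally to the gradient. To obtain the constants, we adapt the tiles separately to the positive and negative curvature directions of the level sets. Transitions can then be computed as in [2], and they do not affect the number of modes.

### A. State Set

We partition the boundary of $[-1,1]^n$ and take the cones over the pieces. All faces are treated alike, so consider the face $x_1=1$. Let $V=\{h:h_1=0\}$ and
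$$M(x)=\Phi(\tau(x))/g(x),\qquad \ell_x(h)=2x^\top M(x)h.$$
Then $x^\top M(x)x=0$ and $w=|\det M|^{1/2}$. Fix $\eta\in(0,1)$.

**Lemma 3.** *For each point $x_0$ of the face, $V$ has a basis consisting of a vector $\nu$ and the $n-2$ columns of a matrix $Y$, such that:*

1. *$|\ell_{x_0}(\nu)|\le1$, and $\ell_{x_0}$ vanishes on the columns of $Y$;*
2. *$Y^\top M(x_0)Y$ is diagonal with entries in $\{1,0,-1\}$;*
3. *$D:=|\det[x_0,\nu,Y]|$ satisfies $1/(2D)\le w(x_0)+\eta$.*

*Proof.* If $\ell_{x_0}$ vanishes on $V$, choose any basis satisfying 2) and lengthen $\nu$ until 3) holds. Otherwise, choose $\nu$ with $\ell_{x_0}(\nu)=1$, and choose a basis $Y$ of $V\cap\ker\ell_{x_0}$ satisfying 2). In the basis $(x_0,\nu,Y)$, the first row of the form $M(x_0)$ is $(0,\frac12,0,\dots,0)$. Hence
$$D^2w(x_0)^2=\tfrac14|\det Y^\top M(x_0)Y|.$$
If the right side is nonzero, then $1/(2D)=w(x_0)$. If it is zero, lengthen a column of $Y$ whose diagonal entry is zero. ∎

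Write $h\in V$ as $h=z\nu+Yy$ with $y=(u,v)\in\mathbb R^p\times\mathbb R^r$, where $u$ corresponds to the diagonal entries $+1$ and $p+r=n-2$. The form $\chi(y)=y^\top Y^\top M(x_0)Yy$ satisfies
$$-|v|^2\le\chi(y)\le|u|^2.\tag{3}$$

For $0\le k\le n-2$, choose a convex polytope $\mathcal C_k$ that tiles $\mathbb R^k$ by translations and lies in the centered ball of radius $\sqrt{k/n}$. By convention, $\operatorname{vol}\mathcal C_0=1$. One choice is the *cube* $[-n^{-1/2},n^{-1/2}]^k$.

For $\zeta,\epsilon\in(0,1)$, tile the hyperplane $x_1=1$ by sets
$$m+\{h:\ |z|\le\zeta\sqrt\epsilon,\ u\in\sqrt\epsilon\,\mathcal C_p,\ v\in\sqrt\epsilon\,\mathcal C_r\}.\tag{4}$$
A *slice* is the part of such a tile on which
$$\beta\le\ell_m(h)\le\beta+2\epsilon/n,\qquad\text{for some }|\beta|\le2\zeta\sqrt\epsilon.$$

### B. Output Map

**Lemma 4.** *There are $\zeta$ and a neighborhood of $x_0$ such that the following holds for all sufficiently small $\epsilon$ and all centers $m$ in that neighborhood.*

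1. *The tile (4) splits into at most $1+(1+\eta)n\zeta/\sqrt\epsilon$ slices.*
2. *On the cone over a slice, $\tau$ lies in an interval of length $(1+6\eta)\epsilon$.*
3. *If the $\mathcal C_k$ are cubes, every polyhedral subcone of that cone satisfies (2) strictly for this interval.*

*Proof.* Write an arbitrary $x\in\mathbb R^n$ as $\lambda m+h$ with $h\in V$, and define a norm $N$ by
$$N^2=\epsilon\lambda^2+|y|^2+z^2/\zeta^2.$$
For $|s|\le3\zeta\sqrt\epsilon$, Taylor expansion gives
$$\frac{\phi(x,\tau(m)+s)}{g(m)}=\lambda\ell_m(h)+h^\top M(m)h+s\lambda^2+O\big(|s\lambda||h|+|s||h|^2+s^2\lambda^2\big).$$
Here and below, the implied constants depend only on the loop, $x_0$ and the basis. We have $|z|\le\zeta N$, $|h|=O(N)$ and $|s\lambda|\le3\zeta N$. Therefore
$$\frac{\phi(x,\tau(m)+s)}{g(m)}=\lambda\ell_m(h)+\chi(y)+s\lambda^2+O(\zeta+|m-x_0|)N^2.\tag{5}$$
Choose $\zeta$, and then the neighborhood, so that the error in (5) has modulus less than $\eta N^2$ for $x\ne0$. On the tile, $|\ell_m(h)|\le(\zeta+O(|m-x_0|))\sqrt\epsilon$. After shrinking the neighborhood, this is at most $(1+\eta)\zeta\sqrt\epsilon$, which proves 1).

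The following quadratic forms are nonnegative on the cone over a slice:
$$Q_1=\lambda(\ell_m(h)-\beta\lambda),\qquad Q_2=\lambda\big((\beta+2\epsilon/n)\lambda-\ell_m(h)\big),$$
$$Q_3=\tfrac pn\epsilon\lambda^2-|u|^2,\qquad Q_4=\tfrac rn\epsilon\lambda^2-|v|^2,\qquad Q_5=\epsilon\lambda^2-z^2/\zeta^2.$$
With $Q_0=Q_3+Q_4+Q_5$, we have $N^2\le3\epsilon\lambda^2-Q_0$ on all of $\mathbb R^n$. Set
$$a=\tau(m)-\beta-\tfrac{p+2}n\epsilon-3\eta\epsilon,\qquad b=\tau(m)-\beta+\tfrac rn\epsilon+3\eta\epsilon.$$
Then $b-a=(1+6\eta)\epsilon$. For small $\epsilon$, both times lie in $[0,\bar\sigma]$ and within $3\zeta\sqrt\epsilon$ of $\tau(m)$. By (3) and (5), for every $x\ne0$,
$$\frac{\phi(x,a)}{g(m)}<-Q_2-Q_3-\eta Q_0,\qquad \frac{\phi(x,b)}{g(m)}>Q_1+Q_4+\eta Q_0.\tag{6}$$
Together with Lemma 1, this proves 2).

For cubes,
$$Q_3=\sum_i\big(\sqrt{\epsilon/n}\,\lambda-u_i\big)\big(\sqrt{\epsilon/n}\,\lambda+u_i\big),$$
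and likewise for $Q_4$. So every $Q_j$ is a sum of products of two linear forms that are nonnegative on the cone. For a subcone $\{Ex\ge0\}$, Farkas' lemma expresses each such linear form as a nonnegative combination of the rows of $E$. Thus $Q_j=x^\top E^\top U_jEx$ with symmetric $U_j\ge0$, and (6) gives the strict form of (2). ∎

### C. Number of Modes

**Lemma 5.** *Let $v_n=\min_{p+r=n-2}\operatorname{vol}\mathcal C_p\operatorname{vol}\mathcal C_r$. Then*
$$\limsup_{\epsilon\to0}\,(\epsilon/T)^{n/2}q(\epsilon)\le n^2\omega_n/v_n.$$
*For cubes, the same bound holds for $q_{\rm LMI}$, with strict LMIs and at most $4n-2$ facets per cone.*

*Proof.* Shrink each neighborhood in Lemma 4 so that $w(x_0)\le w+\eta$ on it. By compactness, the faces can be subdivided into finitely many closed boxes, each inside one neighborhood. Intersect each box with the corresponding slices. For cubes, a piece is defined by $2n-2$ box inequalities, $2n-2$ tile inequalities and two slice inequalities.

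A tile has $(n-1)$-dimensional volume at least $2\zeta Dv_n\epsilon^{(n-1)/2}$, and its diameter tends to zero with $\epsilon$. A box $F$ therefore contains at most
$$(1+o(1))\frac{(1+\eta)n\operatorname{vol}F}{2Dv_n\epsilon^{n/2}}\le(1+o(1))\frac{(1+\eta)n}{v_n\epsilon^{n/2}}\int_F(w+2\eta)$$
pieces. Radial projection from a face to $\mathbb S$ has Jacobian $|x|^{-n}$, so the integral of $w$ over all faces is $n\omega_nT^{n/2}$. Sum over the boxes, replace $\epsilon$ by $\epsilon/(1+6\eta)$, and let first $\epsilon$ and then $\eta$ tend to zero. ∎

## IV. Main Results

### A. Optimal Number of Modes

The lower bound rests on an inequality that holds for every signature and for cones of any diameter.

**Lemma 6.** *Let $P$ be symmetric, $\delta_1,\delta_2\ge0$ and $\delta=\delta_1+\delta_2$. If $-\delta_1|x|^2\le x^\top Px\le\delta_2|x|^2$ on a convex cone $\mathcal R$, then*
$$|\det P|^{1/2}\mu(\mathcal R)\le\delta^{n/2}.$$

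*Proof.* We may assume that $P$ is invertible and that $\mathcal R$ is closed with nonempty interior. Then $\delta>0$. Let $\mathcal K$ be the intersection of $\mathcal R$ with the unit ball. On $\mathcal K$, the form $f(x)=x^\top Px$ takes values in $[-\delta_1,\delta_2]$. For $a,b,c,d\in\mathcal K$,
$$2\Big(\frac{a-b}2\Big)^{\!\top}P\Big(\frac{c-d}2\Big)=f\Big(\frac{a+c}2\Big)+f\Big(\frac{b+d}2\Big)-f\Big(\frac{a+d}2\Big)-f\Big(\frac{b+c}2\Big)\le2\delta.$$
Hence $\mathcal D=(\mathcal K-\mathcal K)/2$ satisfies $P\mathcal D\subset\delta\mathcal D^\circ$. By (F1),
$$|\det P|(\operatorname{vol}\mathcal K)^2\le|\det P|(\operatorname{vol}\mathcal D)^2\le\delta^n\operatorname{vol}\mathcal D\operatorname{vol}\mathcal D^\circ\le\delta^n\omega_n^2.$$
Finally, $\operatorname{vol}\mathcal K=\omega_n\mu(\mathcal R)$. ∎

**Theorem 1 (Optimal Size).** *Consider a regular loop with $n\ge3$ and $\Delta>0$. For every $\epsilon>0$,*
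$$q(\epsilon)\ge\Big(\frac{T\mathrm e^{-L\epsilon}}{\epsilon}\Big)^{n/2}.\tag{7}$$
*Moreover, for an absolute constant $C$,*
$$\limsup_{\epsilon\to0}\,(\epsilon/T)^{n/2}q(\epsilon)\le Cn^6.\tag{8}$$

*Proof.* Let $\mathcal R$ be a convex cone on which $\tau$ has infimum $a$ and supremum $b$, with $b-a\le\epsilon$. Choose coordinates in which $\dot\Psi((a+b)/2)=I$, and put $\theta=\mathrm e^{L\epsilon/2}$. By (1), $\theta^{-1}I\preceq\dot\Psi\preceq\theta I$ on $[a,b]$. Consequently, for $t\in[a,b]$ and $x\in\mathcal R\cap\mathbb S$,
$$\Psi(b)-\theta(b-t)I\preceq\Psi(t)\preceq\Psi(a)+\theta(t-a)I,\tag{9}$$
$$w(x)\le\theta^{n/2}|\det\Psi(\tau(x))|^{1/2}.\tag{10}$$
On $\mathcal R$ we have $x^\top\Psi(a)x\le0\le x^\top\Psi(b)x$. By (9), Lemma 6 applies to each $P=\Psi(t)$ with $\delta\le\theta\epsilon$. With (10), this gives
$$W(\mathcal R)\le(\theta^2\epsilon)^{n/2}.$$
Summing over the cones proves (7).

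For (8), let $\mathcal C_k$ be the Voronoi cell of a lattice from (F3), scaled to covering radius $\sqrt{k/n}$. By Stirling's formula, for absolute constants $c,c'>0$,
$$\operatorname{vol}\mathcal C_k\ge cn^{-2}\omega_k(k/n)^{k/2}\ge c'n^{-5/2}(2\pi\mathrm e/n)^{k/2}.$$
Since $\omega_n\le(2\pi\mathrm e/n)^{n/2}$, Lemma 5 gives (8). ∎

As $(Cn^6)^{2/n}=1+O(\log n/n)$, the theorem determines the best precision for a large given number of modes up to this factor.

**Remark 2.** The proof of (7) allows the cones to overlap. By passing to generated cones, it also applies to any family of convex sets that avoid the origin and together meet every ray, such as boxes, zonotopes or ellipsoids. By Lemma 2,
$$q(\epsilon)\ge\big(10^{-3}\mathrm e^{-5L\Delta}\Delta/\epsilon\big)^{n/2}\qquad(0<\epsilon\le\Delta).$$
So every family of regular loops with $\Delta>0$ and bounded $L\Delta$ needs exponentially many convex cells at a small fixed relative precision. In contrast, $\lceil\Delta/\epsilon\rceil$ non-convex regions of the kind used in [5] suffice.

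### B. Cost of the S-Procedure

When the hypothesis of Lemma 6 has a certificate, its conclusion improves exponentially for small $\delta$.

**Lemma 7.** *Let $P$ be symmetric with all eigenvalues of modulus at least $\gamma>0$. Let $\mathcal R=\{x:Ex\ge0\}$, $\delta_1,\delta_2\ge0$ and $\delta=\delta_1+\delta_2$. Suppose that symmetric matrices $\underline U,\bar U\ge0$ satisfy*
$$P-\delta_2I+E^\top\underline UE\preceq0,\qquad P+\delta_1I-E^\top\bar UE\succeq0.$$
*Then*
$$|\det P|^{1/2}\mu(\mathcal R)\le\delta^{n/2}\Big(\frac{\mathrm e}{2\pi}\Big)^{\frac n4-\frac{n^2\delta}{2\gamma}}.$$

*Proof.* See Appendix.

**Theorem 2 (Certified Size).** *For a regular loop with $n\ge3$ and $\Delta>0$,*
$$\sqrt{\frac{2\pi}{\mathrm e}}\le\liminf_{\epsilon\to0}\frac\epsilon T\,q_{\rm LMI}(\epsilon)^{2/n}\le\limsup_{\epsilon\to0}\frac\epsilon T\,q_{\rm LMI}(\epsilon)^{2/n}\le\frac{\pi\mathrm e}2\Big(\frac{16n}\pi\Big)^{1/n}.$$
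*The upper bound holds with strict LMIs and at most $4n-2$ facets per cone.*

*Proof.* For cubes, $v_n=(4/n)^{(n-2)/2}$. Since $\omega_n\le(\pi n)^{-1/2}(2\pi\mathrm e/n)^{n/2}$, the constant in Lemma 5 is at most $4\sqrt{n/\pi}\,(\pi\mathrm e/2)^{n/2}$. This proves the upper bound.

For the lower bound, enlarge $L$ so that (1) holds on $[0,\bar\sigma]$. For $d>0$, let $X_d$ be the cone of states whose inter-sample time is at distance at least $d$ from the zeros of $\det\Phi$.

Let $\mathcal R$ be certified for $[a,b]$ with $b-a\le\epsilon$, and use the coordinates from the proof of Theorem 1. For $x\in\mathcal R\cap X_d$, the eigenvalues of $P=\Psi(\tau(x))$ have modulus at least some $\gamma>0$. By compactness, $\gamma$ can be chosen to depend only on $d$ and the loop. By (2) and (9), Lemma 7 applies with $\delta\le\theta\epsilon$. With (10), uniformly in $\mathcal R$,
$$W(\mathcal R\cap X_d)\le(1+o(1))\,\epsilon^{n/2}(\mathrm e/2\pi)^{n/4}.$$
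Summing over the cones gives $\liminf\epsilon^{n/2}q_{\rm LMI}(\epsilon)\ge(2\pi/\mathrm e)^{n/4}W(X_d)$. Since $w$ vanishes outside $\bigcup_dX_d$, we have $W(X_d)\to T^{n/2}$ as $d\to0$. ∎

By Theorems 1 and 2, all limit points of $(q_{\rm LMI}(\epsilon)/q(\epsilon))^{2/n}$ as $\epsilon\to0$ lie in
$$\big[\,1.52-O(\log n/n),\ 4.27+O(\log n/n)\,\big],$$
with absolute implied constants.

### C. Loops That Are Not Regular

Call a loop *generic* if the differentials of $\phi$ and $\dot\phi$ with respect to $(x,\sigma)$ are linearly independent at every common zero with $x\ne0$ and $\sigma>0$.

**Lemma 8.** *For fixed state and input dimensions, Lebesgue-almost every $(A,B,K,\alpha)$ with $\alpha\in(0,1)$ is generic.*

*Proof.* See Appendix.

We also use the following property of any conic partition.

**(H)** *Outside finitely many hyperplanes through the origin, every point is interior to a cone.*

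To see this, take a hyperplane containing each cone with empty interior, and a hyperplane separating each pair of the other cones. A point on none of these lies in the closure of exactly one cone, and hence in its interior.

**Theorem 3 (Precision Floor).** *Let $n\ge3$. If a generic loop has finite inter-sample times and is not regular, there is $\epsilon_0>0$ such that $q(\epsilon)=\infty$ for all $\epsilon<\epsilon_0$.*

*Proof.* Since $g\ge0$ and the loop is not regular, $g(x_0)=0$ for some $x_0\ne0$. For any such state, put $\sigma_0=\tau(x_0)$ and $v=\Phi(\sigma_0)x_0$. Genericity gives $v\neq0$. For a small closed interval $J$ centered at $\sigma_0$, and then a small ball $\mathcal B$ around $x_0$:

- $\phi(\cdot,\sigma)$ is strictly increasing along $v$ in $\mathcal B$ for every $\sigma\in J$;
- $\phi<0$ on $\mathcal B\times[0,\min J]$.

*First: some trajectory touches the threshold and turns back.* Otherwise $\phi(x,\cdot)$ changes sign at $\tau(x)$ for every $x$, so $\tau$ is continuous. The multiple zero of $\phi(x_0,\cdot)$ at $\sigma_0$ then has odd order, so $\ddot\phi(x_0,\sigma_0)=0$. By genericity, $x\mapsto(\phi,\dot\phi)(x,\sigma_0)$ is a submersion at $x_0$. Thus there are points $x$ arbitrarily close to $x_0$ with $\phi(x,\sigma_0)=0$ and $\dot\phi(x,\sigma_0)<0$. They satisfy $\tau(x)<\sigma_0$.

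For a small fixed $s_0>0$, the two properties above give $\tau(x_0-s_0v)>\sigma_0$. Hence $\tau(x-s_0v)>\sigma_0$ when $x$ is close enough to $x_0$. By continuity, $\tau(x-sv)=\sigma_0$ for some $s\in(0,s_0)$. This contradicts $\phi(x-sv,\sigma_0)<\phi(x,\sigma_0)=0$.

*Second: $\tau$ jumps across a hypersurface.* By the first step, we can choose $x_0$ and $\sigma_1>\sigma_0$ with $\phi(x_0,\cdot)<0$ on $(\sigma_0,\sigma_1]$. Shrink $J$ and $\mathcal B$ so that $\epsilon_0:=\sigma_1-\max J>0$ and $\phi<0$ on $\mathcal B\times[\max J,\sigma_1]$.

The function $f(x)=\max_{\sigma\in J}\phi(x,\sigma)$ is continuous, vanishes at $x_0$, and is strictly increasing along $v$. Near $x_0$, its zero set $\Gamma$ is therefore a continuous graph over an open subset of $v^\perp$. On $\Gamma$ we have $\tau\le\max J$. Each point of $\Gamma$ is a limit of points with $f<0$, where $\tau>\sigma_1$.

Suppose that a conic partition has precision below $\epsilon_0$. Then no point of $\Gamma$ is interior to a cone, so by (H) finitely many hyperplanes cover $\Gamma$. One of them, $H$, contains the graph over some nonempty open set. Thus $\Gamma$ contains a nonempty relatively open subset $O$ of $H$.

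*Third: the hypersurface has no flat piece.* For each $x\in O$ there is $\sigma\in\operatorname{int}J$ with $\phi(x,\sigma)=0$, while $\phi(\cdot,\sigma)\le0$ on $O$. So $x$ lies in the kernel of the quadratic form $\Phi(\sigma)$ restricted to $H$. The determinant of this restricted form is analytic in $\sigma$ and nonzero at $\sigma=0$. Hence only finitely many $\sigma\in J$ occur.

The corresponding kernels cover $O$, so one of them, at some $\sigma_*\in\operatorname{int}J$, is all of $H$. For every $x\in O$, the function $\phi(x,\cdot)$ then has an interior maximum at $\sigma_*$. Thus $\dot\phi(\cdot,\sigma_*)$ vanishes on $O$, and hence on $H$.

The matrix $\Phi(\sigma_*)$ maps $H$ into the line $H^\perp$. Since $\dim H\ge2$, it annihilates some nonzero $x\in H$. At $(x,\sigma_*)$ we have $\phi=\dot\phi=0$ and $d\phi=0$, contradicting genericity. ∎

## V. Numerical Examples

Both loops below satisfy the stability condition of [1] with Lyapunov function $|\xi|^2$.

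*A regular loop.* Take $n=20$, $A=0$, $B=I$, $K=-\operatorname{diag}(I_{10},2I_{10})$ and $\alpha=1/16$. Then
$$\Phi=\operatorname{diag}(f_1I_{10},f_2I_{10}),\qquad f_k(\sigma)=(5k\sigma-1)(3k\sigma+1)/16.$$
The inter-sample times fill $[0.1,0.2]$, and we may take $\Psi=\Phi$ and $L=10$. Under $\mu$, the squared norm of the first block has the Beta$(5,5)$ distribution. It equals $f_2/(f_2-f_1)$ at $\sigma=\tau(x)$. Changing variables gives
$$T^{10}=630\int_{0.1}^{0.2}\Big(\frac1{\sigma-0.1}+\frac1{0.2-\sigma}+\frac3{(6\sigma+1)(3\sigma+1)}\Big)^{-9}d\sigma.$$
With $\sigma=0.1(1+s)$, the bracket is at most $10.4/(s(1-s))$. Since $\int_0^1s^9(1-s)^9ds=1/923780$, we get $T^{10}>4.7\cdot10^{-14}$. By (7), precision $0.005$ requires more than $2.9\cdot10^9$ convex cones, however they are placed. Twenty non-convex regions achieve the same precision.

*A loop with a floor.* Take an integrator with a damped oscillatory mode:
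$$A=\begin{bmatrix}0&0&0\\0&-1&-8\pi\\0&8\pi&-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad K=-B^\top,\qquad\alpha=\tfrac14.$$
Now $\Phi=\operatorname{diag}(f_1,f_2,f_2)$, where
$$f_1=-\tfrac14(1-3\sigma)(1+\sigma),\qquad f_2=1-2\mathrm e^{-\sigma}\cos8\pi\sigma+\tfrac34\mathrm e^{-2\sigma}.$$
All inter-sample times are at most $1/3$. A state with $x_1^2=\kappa(x_2^2+x_3^2)$ triggers when $R:=-f_2/f_1$ first reaches $\kappa$.

We have $R(1/8)>19$. On $[5/24,7/24]$, we have $f_2\le3/4$ and $-f_1\ge31/768$, so $R<19$. Therefore $\tau$ jumps from below $5/24$ to above $7/24$ across the circular cone with $\kappa=\max_{[0,7/24]}R$. By (H), every conic partition has precision at least $1/12$.

For the coordinate vectors $e_1,e_2$, the inequalities $\tau(e_1)>1/4$ and $\phi(e_2,1/8)>0>\phi(e_2,1/4)$ persist under small perturbations of the loop, as does stability. By Lemma 1 they exclude regularity. Hence almost every nearby loop also has a floor.

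## VI. Conclusion

For $n\ge3$, almost every loop with finite inter-sample times and threshold below one is either regular or has a precision floor. In the regular, non-constant case, the least number of convex modes is $(T/\epsilon)^{n/2}$ up to a polynomial factor in $n$, as $\epsilon\to0$. The S-procedure then costs only a bounded factor in precision, so the exponential size of these abstractions is due to convexity itself.

The upper bounds are asymptotic for each fixed loop, and we have not estimated how small $\epsilon$ must be. The existence of $\lim\epsilon^{n/2}q(\epsilon)$ and the exact cost of the S-procedure remain open.

## Appendix

**Proof of Lemma 1.** The first zero of $\phi(x,\cdot)$ is simple. By the implicit function theorem, $\tau$ is smooth, and near each $(x,\tau(x))$ the zero set of $\phi$ is the graph of $\tau$. Since $\tau$ is a function on the compact connected space $\mathbb{RP}^{n-1}$, its range is a compact interval.

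For $t$ in this interval, $\{\tau=t\}$ is therefore a nonempty, open and closed subset of the projective quadric $\{\phi(\cdot,t)=0\}$. This quadric is connected. If $\Phi(t)$ is singular, each of its points is joined by a line within it to the projectivized kernel. Otherwise it is homeomorphic to $(S^{p-1}\times S^{r-1})/\{\pm1\}$ with $p+r=n\ge3$, which is connected.

Hence $\phi(x,t)=0$ and $x\ne0$ imply $\tau(x)=t$, and so $\dot\phi(x,t)>0$. For $t<\tau_{\min}$ there is no such $x$. By (F4), each $t\in[0,\tau_{\max}]$ has a neighborhood on which $\dot\Phi+\kappa_t\Phi\succ0$ for a constant $\kappa_t$. These neighborhoods cover $[0,\bar\sigma]$ for some $\bar\sigma>\tau_{\max}$. A partition of unity gives a smooth $\kappa$ with $\dot\Phi+\kappa\Phi\succ0$ on $[0,\bar\sigma]$. Take $\rho=\exp\int\kappa$. ∎

**Proof of Lemma 2.** If $\Delta=0$, then $\Phi(\tau_{\min})=0$ and $T=0$. Otherwise, choose coordinates with $\Psi(\tau_{\max})-\Psi(\tau_{\min})=\Delta I$, and let $\kappa=\mathrm e^{L\Delta}$. Averaging (1), and using $\Psi(\tau_{\min})\preceq0\preceq\Psi(\tau_{\max})$, we obtain on $[\tau_{\min},\tau_{\max}]$
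$$\kappa^{-1}I\preceq\dot\Psi\preceq\kappa I,\qquad\|\Psi\|\le\Delta.$$
Thus $w\le(\kappa\Delta)^{n/2}$ on $\mathbb S$, which proves the upper bound.

The $i$-th eigenvalue of $\Psi$ increases at rate at least $1/\kappa$ and vanishes at some $\sigma_i\in[\tau_{\min},\tau_{\max}]$. Also, $\nabla\tau=-2\Psi(\tau)x/(x^\top\dot\Psi(\tau)x)$. Hence, on $\mathbb S$,
$$w\ge\kappa^{-n}\prod_i|\tau-\sigma_i|^{1/2},\qquad|\nabla\tau|\le2\kappa\Delta.$$

Let $J$ be the middle half of $[\tau_{\min},\tau_{\max}]$, and let $r=1/(8\kappa)$. For $t\in J$, both $\{\tau\le t\}$ and $\{\tau\ge t\}$ contain a spherical cap of radius $r$. Caps minimize boundary area for given measure. So for almost every $t\in J$, the $(n-2)$-dimensional area of $\{\tau=t\}\cap\mathbb S$, divided by the area of $\mathbb S$, is at least
$$\frac{\sin^{n-2}r}{\int_0^\pi\sin^{n-2}s\,ds}\ge\tfrac12\sin^{n-2}r.$$

The mean of $\log|t-\sigma_i|$ over $J$ is smallest when $\sigma_i$ is the midpoint, where it equals $\log(\Delta/4\mathrm e)$. The coarea formula and Jensen's inequality now give
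$$T^{n/2}\ge\kappa^{-n}\,\frac{\sin^{n-2}r}{4\kappa\Delta}\cdot\frac\Delta2\Big(\frac\Delta{4\mathrm e}\Big)^{n/2}\ge\Big(\frac{\Delta\sin^2r}{4\mathrm e\kappa^2}\Big)^{n/2}.$$
Since $\sin r\ge0.99r$, we obtain $T\ge10^{-3}\kappa^{-4}\Delta$. ∎

**Proof of Lemma 7.** We adapt Ball's volume-ratio argument [13] to a Gaussian weight. We may assume that $\mathcal R$ has nonempty interior and that the rows $a_i^\top$ of $E$ are nonzero.

*First: choose an inscribed ellipsoid.* Over $m\in\mathbb R^n$ and $S\succ0$, maximize
$$\log\det S-|m|^2-\operatorname{tr}S\quad\text{subject to}\quad(a_i^\top Sa_i)^{1/2}\le a_i^\top m\ \text{ for all }i.$$
The problem is feasible and the objective has compact superlevel sets, so a maximizer exists. Moving $m$ in the direction $m$ strictly relaxes every constraint, so the Karush–Kuhn–Tucker conditions hold. Scale the active $a_i$ so that $a_i^\top m=a_i^\top Sa_i=1$. Then, for multipliers $c_i\ge0$ on the active constraints,
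$$S^{-1}=I+\sum c_ia_ia_i^\top,\qquad m=\sum c_ia_i.$$
With $c=\sum c_i$, it follows that
$$|m|^2=c,\qquad\operatorname{tr}S=n-c,\qquad S\preceq I.$$

*Second: bound the solid angle.* Write $S=\sum s_jv_jv_j^\top$, with orthonormal $v_j$ and $s_1\ge\dots\ge s_n$. For active $i$, the vectors $u_i=S^{1/2}a_i$ have unit length, and
$$\sum c_iu_iu_i^\top+\sum s_jv_jv_j^\top=I.$$
If $x=m+S^{1/2}y\in\mathcal R$, then $u_i^\top y\ge-1$ and
$$|x|^2=c+2\sum c_iu_i^\top y+\sum s_j(v_j^\top y)^2.$$
Apply (F2) with $\mathrm e^{-t}\mathbf 1_{t\ge-1}$ in the directions $u_i$ and $\mathrm e^{-t^2/2}$ in the directions $v_j$. Their integrals are $\mathrm e$ and $\sqrt{2\pi}$, so
$$\mu(\mathcal R)=(2\pi)^{-n/2}\int_{\mathcal R}\mathrm e^{-|x|^2/2}dx\le(\det S)^{1/2}(\mathrm e/2\pi)^{c/2}.\tag{11}$$

*Third: use the certificates.* Let $\Pi_\pm$ be the projectors onto the positive and negative spectral subspaces of $Z=S^{1/2}PS^{1/2}$. Put
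$$X_\pm=mm^\top+S^{1/2}\Pi_\pm S^{1/2}.$$
These matrices are positive semidefinite and have trace at most $n$. For any two rows of $E$,
$$a_i^\top X_\pm a_j\ge(a_i^\top m)(a_j^\top m)-|S^{1/2}a_i|\,|S^{1/2}a_j|\ge0.$$
Pairing the certificates with $X_+$ and $X_-$ gives $\operatorname{tr}PX_+\le n\delta_2$ and $\operatorname{tr}PX_-\ge-n\delta_1$. By subtraction, the moduli of the eigenvalues of $Z$ sum to at most $n\delta$. Hence $\|Z\|\le n\delta$, and the arithmetic-geometric mean inequality gives
$$\det S\,|\det P|\le\delta^n.\tag{12}$$

*Fourth: bound $c$ from below.* Let $j=\lfloor n/2\rfloor+1$. The span of $v_1,\dots,v_j$ meets the larger of the positive and negative spectral subspaces of $P$ in some unit vector $v$. Thus
$$\gamma\le|v^\top Pv|\le\|Z\|\,|S^{-1/2}v|^2\le n\delta/s_j.$$
Since $S\preceq I$, it follows that $\operatorname{tr}S\le n/2+n^2\delta/\gamma$. So $c\ge n/2-n^2\delta/\gamma$, and (11) and (12) complete the proof. ∎

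**Proof of Lemma 8.** Discard the null set on which $A+BK$ is singular, and fix $(A,B,K)$. Put $\xi=\Lambda(\sigma)x$ and $d=x-\xi$. For invertible $S$, the loop $(SAS^{-1},SB,KS^{-1},\alpha)$ has, at the state $Sx$,
$$\phi=d^\top Gd-\alpha\xi^\top G\xi,\qquad\dot\phi=-2(d+\alpha\xi)^\top G\dot\xi,\qquad G=S^\top S.$$
Here $\dot\xi=\mathrm e^{A\sigma}(A+BK)x\ne0$. At a zero of $\phi$ with $x\neq0$, we have $\xi\ne0$. We also have $d+\alpha\xi\ne0$, because $\alpha\neq\sqrt\alpha$.

We claim that at such a zero the differentials of $\phi$ and $\dot\phi$ with respect to $(G,\alpha)$ are independent. Suppose that $c_1\phi+c_2\dot\phi$ has zero differential. Varying $G$ in the direction $yy^\top$ gives the polynomial identity in $y$
$$c_1\,y^\top(d-\sqrt\alpha\,\xi)\;y^\top(d+\sqrt\alpha\,\xi)=2c_2\,y^\top(d+\alpha\xi)\;y^\top\dot\xi.$$
If $c_2\ne0$, the right side is nonzero. By unique factorization, $d+\alpha\xi$ is then parallel to one of $d\pm\sqrt\alpha\,\xi$, which forces $d$ to be parallel to $\xi$. But then $\phi=0$ gives $d=\pm\sqrt\alpha\,\xi$, so the left side vanishes, a contradiction. Hence $c_2=0$. Since $\partial\phi/\partial\alpha\ne0$, also $c_1=0$.

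The map $S\mapsto S^\top S$ is a submersion. By the parametric transversality theorem [16], the transformed loop is generic for almost every $(S,\alpha)$. The set of non-generic parameters is a countable union of compact sets, so it is measurable. By Fubini's theorem, for some fixed $S$, the transformed loop is generic for almost every $(A,B,K,\alpha)$. For fixed $S$ the transformation of the parameters is a linear isomorphism, which proves the lemma. ∎
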